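\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\pat}[1]{\mathtt{#1}}

\begin{document}

\title{A Short Proof of $N(n,3,4)=20n-166$ for $n\geq 13$ in Sequence Reconstruction over Binary Deletion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N(n,d,t)$ be the largest number of common subsequences of length $n-t$ of two binary sequences of length $n$ at Levenshtein distance at least $d$. Wang, Fang, Li, and Fu bounded $N(n,3,t)$ from below for $t\geq4$ and $n\geq\max\{13,t+8\}$, and showed by a long computer-assisted case analysis that $N(n,3,4)=20n-166$ for $n\geq13$. We give short, self-contained proofs of both statements, in the same ranges and without computer search. The upper bound comes from one inequality in which pairs of equal adjacent symbols have a fixed cost. The argument also gives the exact value of $N(n,d,d+1)$ for $d\geq2$ and $n\geq5d-2$.
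\end{abstract}

\section{Introduction}

In Levenshtein's sequence reconstruction problem \cite{L1,L2}, a codeword must be recovered from several distinct noisy copies. Suppose that the code is binary, of length $n$ and minimum Levenshtein distance at least $d$, and that every copy has lost $t$ symbols. Then $N(n,d,t)+1$ copies suffice, where $N(n,d,t)$ is the largest number of outputs that two such codewords can share.

Levenshtein found $N(n,1,t)$, and Gabrys and Yaakobi \cite{GY} found $N(n,2,t)$. Pham, Goyal, and Kiah \cite{PGK} obtained the leading term of $N(n,d,t)$ for fixed $d$ and $t$, and the bound $N(n,3,4)\leq20n-150$ for $n\geq9$. Wang, Fang, Li, and Fu \cite{WFLF} gave a lower bound on $N(n,3,t)$ and answered a question of \cite{PGK} by proving $N(n,3,4)=20n-166$ for $n\geq13$. Their upper bound splits the pairs of sequences into six families according to both ends, and most families are split further. It uses the formula of \cite{GY}, exhaustive searches at $n=13,14$, and several smaller searches.

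More recently, Sun and Ge \cite{SG} proved $N(n,d,t)\leq\binom{2d}{d}\binom{n-d}{t-d}$ for $1\le d\le t\le n$, and Shang and Zhang \cite{SZ} described the extremal pairs for $t=d\geq 3$. The latter paper also reports a recurrence of Fang for $N(n,d,t)$ with $d,t$ fixed and $n$ sufficiently large. We have not seen that work, which may overlap with Theorem~\ref{thm:general} below for large $n$.

We reprove the main theorem of \cite{WFLF} in full. For the upper bound we read the two sequences from the left and track their \emph{repeats}, that is, pairs of equal adjacent symbols. Two sequences at distance at least $3$ contain at least four repeats between them. We show that, for $n\geq13$, four suitably chosen repeats each lower the estimate $20n-150$ by $4$. This argument works for every $d\geq2$ at no extra cost. For the lower bound we keep the sequences of \cite{WFLF} and count their common subsequences with one generating function.

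Several ingredients are borrowed. Splitting by the first symbol is the method of \cite{L2,GY}, and induction over sequences of unequal lengths with Pascal's rule is that of \cite{PGK}. The loss at the end of a common prefix is used in special cases in \cite{WFLF}, and repeats are central in \cite{SZ}. Our contribution is the inductive statement, Proposition~\ref{prop:key}, which replaces both the case analysis and the searches, together with the shorter count for the lower bound.

Section~\ref{sec:pre} fixes notation and states the results. Sections~\ref{sec:low} and~\ref{sec:up} prove the lower and upper bounds, and Section~\ref{sec:con} concludes. The Appendix, which is not needed for the theorem of \cite{WFLF}, shows that the upper bound is attained for general $d$.

\section{Definitions and Preliminaries}\label{sec:pre}

All sequences are binary. A sequence $\bx=x_1\cdots x_n$ has a \emph{repeat at position $i$} if $x_i=x_{i+1}$, and is \emph{alternating} if it has no repeat. Let $D_t(\bx)$ be the set of its subsequences of length $n-t$. For $\bx,\by$ of equal length, $d_L(\bx,\by)$ is the least $t$ for which $D_t(\bx)$ meets $D_t(\by)$, and
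\[
N(n,d,t)=\max\{|D_t(\bx)\cap D_t(\by)|:\ \bx,\by\in\{0,1\}^n,\ d_L(\bx,\by)\geq d\}.
\]
We set $\binom nk=0$ unless $0\leq k\leq n$. Thus $\binom nk$ is nondecreasing in $n$, and Pascal's rule holds except at $n=k=0$. Put $D(n,t)=\sum_{i=0}^t\binom{n-t}{i}$, which is $0$ for $t<0$.

Let $K_\ell(\bx,\by)$ be the number of distinct common subsequences of length $\ell$. In particular, $K_0=1$ and $K_{-1}=0$.

\begin{definition}
A \emph{triple} $P=(\bx,\by,L)$ consists of two sequences and an integer $L\geq0$ with $K_{L+1}(\bx,\by)=0$. Its \emph{type} is $(a,b)=(|\bx|-L,|\by|-L)$. For an integer $T\geq L$, its \emph{weight} is
\[
W_T(P)=K_{L-1}(\bx,\by)+(T-L)K_L(\bx,\by).
\]
\end{definition}

We want to bound $W_L(P)$. Allowing $T>L$ lets the induction run all the way down to $L=0$.

If a symbol $\sigma$ occurs in both sequences, delete from each of them everything up to and including its first $\sigma$, and replace $L$ by $L-1$. Call the result $P^\sigma$. The common subsequences for $P$ that begin with $\sigma$ are exactly the sequences $\sigma\bw$ with $\bw$ a common subsequence for $P^\sigma$. Hence $P^\sigma$ is a triple, and for $L\geq1$,
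\begin{equation}\label{eq:split}
W_T(P)=W_{T-1}(P^0)+W_{T-1}(P^1)+\mathbf 1_{\{L=1\}}.
\end{equation}
An undefined $P^\sigma$ is given weight $0$, and the last term counts the empty sequence.

The next bound is known \cite{PGK,Alon}. We include its short proof, as found in \cite{SG,SZ}.

\begin{lemma}\label{lem:lcs}
A triple of type $(a,b)$ satisfies $K_L(\bx,\by)\leq\binom{a+b}{a}$.
\end{lemma}
\begin{proof}
Use induction on $|\bx|+|\by|$. The claim is clear if $\min\{a,b,L\}\leq0$. If $x_1=y_1=\sigma$, every common subsequence of length $L$ begins with $\sigma$, since otherwise we could prefix $\sigma$ to it. So we may pass to $P^\sigma$, which has the same type. If $x_1\neq y_1$, every common subsequence survives the deletion of $x_1$ or that of $y_1$. These deletions give triples of types $(a-1,b)$ and $(a,b-1)$, and Pascal's rule applies.
\end{proof}

Following \cite{WFLF}, put
\begin{align*}
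M(n,t)={}&6D(n-6,t-3)+4D(n-8,t-3)+6D(n-9,t-3)\\
&+4D(n-11,t-3)+2D(n-13,t-5)+D(n-13,t-6).
\end{align*}
Since $D(n,1)=n$ for $n\geq1$, we have $M(n,4)=20n-166$ for $n\geq13$. We prove the following two results.

\begin{theorem}[Wang, Fang, Li, and Fu \cite{WFLF}]\label{thm:main}
If $t\geq4$ and $n\geq\max\{13,t+8\}$, then $N(n,3,t)\geq M(n,t)$. Moreover, $N(n,3,4)=20n-166$ for every $n\geq13$.
\end{theorem}

\begin{theorem}\label{thm:general}
If $d\geq2$ and $n\geq5d-2$, then $N(n,d,d+1)=U(n,d)$, where
\[
U(n,d)=\binom{2d}{d}(n-3d)+2\binom{2d}{d+1}-(2d-2)\binom{2d-2}{d}.
\]
\end{theorem}

Note that $U(n,3)=20n-166$. Theorem~\ref{thm:main} therefore follows from Theorem~\ref{thm:low} and the case $d=3$ of Theorem~\ref{thm:up}.

\section{The Lower Bound}\label{sec:low}

Let $\bX=1010\cdots$ be infinite. For $k\geq2$, let $\bY$ be the infinite sequence that begins with $0$ and has repeats exactly at positions $2,4,\dots,2k-2$. This section needs only $k=4$, for which $\bY=011001\,1010\cdots$.

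Given $\bw=w_1\cdots w_m$, put $w_0=X_0=Y_0=0$. The \emph{pattern} of $\bw$ is the word of length $m$ whose $\ell$th letter is $\pat r$ (repeat) if $w_\ell=w_{\ell-1}$ and $\pat c$ (change) otherwise. Sequences and patterns are in bijection. Embed $\bw$ greedily in $\bX$ and in $\bY$, always taking the first available position. Let $i$ and $j$ be the respective numbers of skipped positions, so that the embeddings end at $m+i$ and $m+j$. Then $i$ is the number of letters $\pat r$.

Starting from an even position at most $2k-4$ in $\bY$, the next block of the pattern acts as follows.
\[
\begin{array}{c|ccc}
\text{block}&\pat c&\pat{rc}&\pat{rr}\\\hline
\text{advance in }\bY&2&2&4\\
\text{increase of }(i,j)&(0,1)&(1,0)&(2,2)
\end{array}
\]
From position $2k-2$, the letter $\pat c$ adds $(0,1)$ and $\pat r$ adds $(1,0)$. After that $\bY$ alternates, so $\pat c$ adds $(0,0)$ and $\pat r$ adds $(1,1)$.

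Accordingly, define a \emph{head} to be a concatenation of blocks with total advance $2k$, in which a final block $\pat{rc}$ is shortened to $\pat r$. Every pattern of length at least $2k-1$ begins with exactly one head, and this head determines $i-j$.

\begin{theorem}\label{thm:low}
If $t\geq4$ and $n\geq\max\{13,t+8\}$, then $N(n,3,t)\geq M(n,t)$.
\end{theorem}
\begin{proof}
Take $k=4$ and
\[
\bx=X_1\cdots X_{n-2}X_nX_{n+1},\qquad \by=Y_1\cdots Y_n.
\]
This is the pair of \cite{WFLF}, for either parity of $n$. We count its common subsequences $\bw$ of length $m=n-t$, for any $t\geq0$ with $m\geq8$.

Clearly $\bw\in D_t(\by)$ if and only if $j\leq t$. For $\bx$, consider the greedy embedding of $\bw$ in $\bX$. If it avoids position $n-1$, then $\bw\in D_t(\bx)$ exactly when it ends by position $n+1$. If it uses position $n-1$, the greedy embedding in $\bx$ puts that symbol in the last place, so $\bw\in D_t(\bx)$ exactly when no symbol follows. Hence $\bw\in D_t(\bx)$ if and only if
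\begin{equation}\label{eq:member}
i\leq t-1,\quad\text{or } i=t\text{ and the pattern ends in }\pat r,\quad\text{or } i=t+1\text{ and it ends in }\pat{rc}.
\end{equation}

Let $h=1+z$. The table lists all heads, a head of length $\ell$ being given the term $z^{\max\{i,j\}}h^{6-\ell}$.
\[
\begin{array}{cll}
\toprule
(i,j)&\text{heads}&\text{sum of terms}\\\midrule
(0,4)&\pat{cccc}&z^4h^2\\
(1,3)&\pat{cccr},\ \pat{rcccc},\ \pat{crccc},\ \pat{ccrcc}&z^3(h^2+3h)\\
(2,4)&\pat{rrcc},\ \pat{crrc},\ \pat{ccrr}&3z^4h^2\\\midrule
(2,2)&\pat{rcccr},\ \pat{crccr},\ \pat{ccrcr},\ \pat{rcrccc},\ \pat{rccrcc},\ \pat{crcrcc}&z^2(3h+3)\\
(3,3)&\pat{rrcr},\ \pat{crrr},\ \pat{rrrcc},\ \pat{rcrrc},\ \pat{crcrr},\ \pat{rccrr}&z^3(2h^2+4h)\\
(4,4)&\pat{rrrr}&z^4h^2\\\midrule
(3,1)&\pat{rcrccr},\ \pat{rccrcr},\ \pat{crcrcr},\ \pat{rcrcrcc}&z^3(3+h^{-1})\\
(4,0)&\pat{rcrcrcr}&z^4h^{-1}\\
(4,2)&\pat{rrrcr},\ \pat{rcrrr},\ \pat{rcrcrr}&z^4(2h+1)\\\bottomrule
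\end{array}
\]
The totals for $i<j$, $i=j$, and $i>j$ are
\[
G_<=z^3(4+9z+9z^2+4z^3),\quad G_==z^2(6+9z+9z^2+4z^3+z^4),\quad G_>=z^3(4+3z+2z^2).
\]
The table shows that $i-j$ is even and that its sign is fixed by the first six letters. Let $s$ be the value of $\max\{i,j\}$ after $m-2$ letters. For each sign, the number of choices of these letters with a given $s$ is the coefficient of $z^s$ in $h^{m-8}$ times the corresponding total. It remains to choose the last two letters.
\begin{itemize}
\item If $i<j$, then $j\leq t$ implies \eqref{eq:member}. The endings $\pat{cc},\pat{cr},\pat{rc},\pat{rr}$ are allowed when $t-s\geq0,1,1,2$, respectively. Their number is $[z^{t-s}]\,h^2/(1-z)$.
\item If $i=j$, they are allowed when $t-s\geq1,1,2,2$, respectively. Their number is $[z^{t-s}]\,2zh/(1-z)$.
\item If $i>j$, then \eqref{eq:member} implies $j\leq t$. The endings are as for $i=j$, and in addition $\pat{rc}$ is allowed when $s=t$. Their number is $[z^{t-s}]\,(1+z+2z^2)/(1-z)$.
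\end{itemize}
Therefore $|D_t(\bx)\cap D_t(\by)|=[z^t]\,h^{m-8}G/(1-z)$, where
\begin{align*}
G&=h^2G_<+2zhG_=+(1+z+2z^2)G_>\\
&=z^3(20+54z+80z^2+65z^3+31z^4+6z^5)\\
&=z^3(6h^5+4h^3+6h^2+4)+2z^5+z^6h.
\end{align*}
For $t=2$ the coefficient vanishes, so $d_L(\bx,\by)\geq3$. For $t$ as in the theorem it equals $M(n,t)$ term by term, because $D(n-p,t-q)=[z^t]\,z^qh^{m-p+q}/(1-z)$ whenever $m-p+q\geq0$.
\end{proof}

\section{The Upper Bound}\label{sec:up}

\begin{theorem}\label{thm:up}
If $d\geq2$ and $n\geq5d-2$, then $N(n,d,d+1)\leq U(n,d)$.
\end{theorem}

We deduce this from an inequality for triples. To a type $(a,b)$ attach the numbers
\begin{gather*}
F_T(a,b)=\binom{a+b}{a}(T-a-b)+\binom{a+b}{a+1}+\binom{a+b}{b+1},\\
\alpha=\binom{a+b-2}{a},\qquad\beta=\binom{a+b-2}{b},\qquad\gamma=\binom{a+b-2}{a-1}.
\end{gather*}
For $a,b\geq1$ we have $\gamma\geq1$ and $\binom{a+b}{a}=\alpha+\beta+2\gamma$.

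A \emph{marking} of a triple is a set of repeats of $\bx$ and $\by$, called marks. It is \emph{initial} if every mark is at least as far from the right end of its sequence as every unmarked repeat is from the right end of its own. The triple $P^\sigma$ inherits the marks that survive, and an initial marking stays initial.

Let $u$ and $v$ count the marks in $\bx$ and $\by$. Let $e_i=1$ if $\bx$ has a mark at position $i$ and $e_i=0$ otherwise, and define $f_i$ likewise for $\by$. A mark at position $1$ is \emph{leading}.

\begin{proposition}\label{prop:key}
Let $P=(\bx,\by,L)$ be a marked triple of type $(a,b)$ with $\max\{a,b\}\geq1$. Let $T\geq L$ and suppose that $u+v\leq S:=T-a-b$. Then
\begin{equation}\label{eq:key}
W_T(P)\leq F_T(a,b)-\alpha u-\beta v+\gamma(\theta-e_1-f_1)
\end{equation}
holds with $\theta=1$. It holds with $\theta=0$ if the marking is initial and $L\geq2(a+b)-2$, where this last inequality must be strict if there is a leading mark.
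\end{proposition}

For $a=b=3$ and $T=L=n-3$ we have $F_T=20n-150$ and $\alpha=\beta=4$. These are the numbers mentioned in the Introduction.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $\bx,\by\in\{0,1\}^n$ with $d_L(\bx,\by)\geq d$. We first show that they have at least $2d-2$ repeats in total (this also follows from \cite[Lemma~2]{SZ}). Cut both sequences wherever either has a repeat. On each resulting interval both alternate, so they are equal or complementary there. On a complementary interval, one deletion from each sequence makes them equal. Hence there are at least $d$ complementary intervals. Two successive ones are separated either by at least two cuts, or by one cut at which both sequences have a repeat. This gives $2d-2$ repeats.

Mark the $2d-2$ leftmost repeats, breaking ties arbitrarily, and take $T=L=n-d$. The type is $(d,d)$ and the marking is initial. Both $S\geq2d-2$ and $L\geq4d-2$ are equivalent to $n\geq5d-2$. Apply \eqref{eq:key} with $\theta=1$ if there is a leading mark, and with $\theta=0$ if not. In either case,
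\[
|D_{d+1}(\bx)\cap D_{d+1}(\by)|=W_L(\bx,\by,L)\leq F_L(d,d)-(2d-2)\binom{2d-2}{d}=U(n,d).\qedhere
\]
\end{proof}

We prove Proposition~\ref{prop:key} by induction on $L$, first for $\theta=1$ and then for $\theta=0$. The two inductions differ only in the last step, so we present them together.

\subsection{The base cases}\label{sub:base}

If $\min\{a,b,L\}\leq0$, then \eqref{eq:key} holds with $\theta=0$ even without the extra hypotheses. By symmetry there are three cases.
\begin{itemize}
\item If $a<0$, then $\alpha=\beta=\gamma=0$. For $a=-1$ we have $W_T\leq1=F_T$, and for $a\leq-2$ we have $W_T=0=F_T$.
\item If $a=0$, then $F_T=T$, $\alpha\leq1$, and $\beta=\gamma=0$. Here $K_L\leq1$, and $K_{L-1}$ is at most the number of runs of $\bx$, which is at most $L-u$. So $W_T\leq T-u$.
\item If $a,b\geq1$ and $L=0$, then $W_T=T$. The right side of \eqref{eq:key} is
\[
\alpha(S-u)+\beta(S-v)+\gamma(2S-e_1-f_1)+\binom{a+b}{b-1}+\binom{a+b}{a-1}\geq S+b+a=T.
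\]
\end{itemize}
From now on $a,b,L\geq1$.

\subsection{The case $x_1\neq y_1$}

Use the subscripts $1$ and $2$ for the coefficients of the types $(a-1,b)$ and $(a,b-1)$. The definitions and Pascal's rule give
\begin{equation}\label{eq:pascal}
\begin{gathered}
F_T(a,b)=F_{T-1}(a-1,b)+F_{T-1}(a,b-1),\\
\alpha=\alpha_1+\alpha_2,\quad\beta=\beta_1+\beta_2,\quad\gamma\geq\gamma_1+\gamma_2,\quad\alpha_1=\gamma_2,\quad\beta_2=\gamma_1.
\end{gathered}
\end{equation}
Put $\theta'=\theta$ if $L\geq2$, and $\theta'=0$ if $L=1$. Passing to $P^0$ or $P^1$ lowers $L$ by one and $a+b$ by at least one. So these triples satisfy \eqref{eq:key} with parameters $T-1$ and $\theta'$, by induction or, for $L=1$, by Section~\ref{sub:base}. We claim that
\begin{equation}\label{eq:child}
W_{T-1}(P^{y_1})\leq F_{T-1}(a-1,b)-\beta_1(v-f_1)+\gamma_1(\theta'-f_2)-\alpha_1(u-e_2)-(\alpha_2+\gamma)e_1.
\end{equation}

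Let $p$ be the length of the first run of $\bx$, so that $P^{y_1}$, if defined, has type $(a-p,b)$. If $p=1$, then $e_1=0$, and the two sequences of $P^{y_1}$ inherit $u-e_2$ and $v-f_1$ marks. The second has a leading mark exactly when $f_2=1$. Thus \eqref{eq:key} gives \eqref{eq:child}.

Now let $p\geq2$. Write $\Phi(i)$ for the right side of \eqref{eq:key} for type $(i,b)$ and parameters $T-1,\theta'$, counting only the marks inherited from $\by$:
\begin{align*}
\Phi(i)={}&\binom{i+b}{b}(T-1-i-b)+\binom{i+b}{b-1}+\binom{i+b}{b+1}\\
&-\binom{i+b-2}{b}(v-f_1-f_2)-\binom{i+b-1}{b}f_2+\binom{i+b-2}{b-1}\theta'.
\end{align*}
Then $W_{T-1}(P^{y_1})\leq\Phi(a-p)$. This also holds when $P^{y_1}$ is undefined, since then $a-p=-L<0$ and $\Phi(a-p)\geq0$. For $i\leq a-1$ we have $T-1-i-b\geq S\geq u+v$. Pascal's rule and the monotonicity of binomial coefficients yield
\[
\Phi(i)-\Phi(i-1)\geq\binom{i+b-1}{b-1}(T-1-i-b-v)+\binom{i+b-1}{b-2}\geq0.
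\]
At $i=a-1$ the middle expression is at least $\gamma u+\alpha$. Since $\alpha_1\leq\gamma$ and $e_1\leq u$, we obtain
\[
\Phi(a-1)-\Phi(a-p)\geq\gamma u+\alpha\geq\alpha_1(u-e_1)+(\alpha+\gamma)e_1=\alpha_1u+(\alpha_2+\gamma)e_1.
\]
The first three terms on the right of \eqref{eq:child} add up to $\Phi(a-1)$, so the claim follows.

Exchanging the two sequences gives
\[
W_{T-1}(P^{x_1})\leq F_{T-1}(a,b-1)-\alpha_2(u-e_1)+\gamma_2(\theta'-e_2)-\beta_2(v-f_2)-(\beta_1+\gamma)f_1.
\]
Add this to \eqref{eq:child}. By \eqref{eq:pascal} the terms in $e_2$ and $f_2$ cancel, and \eqref{eq:split} gives
\[
W_T(P)\leq F_T(a,b)-\alpha u-\beta v+\gamma(\theta'-e_1-f_1)+\mathbf 1_{\{L=1\}}.
\]
For $L\geq2$ this is \eqref{eq:key}. For $L=1$ only $\theta=1$ is asserted, and it follows from $\theta'=0$ and $\gamma\geq1$.

\subsection{The case $x_1=y_1$}

Let $\sigma=x_1$ and $P'=P^\sigma=(\bx',\by',L-1)$, which again has type $(a,b)$. Let $\kappa$ count the common subsequences of $\bx'$ and $\by'$ of length $L-1$ that do not begin with $\sigma$. Then $K_{L-1}(\bx,\by)=K_{L-2}(\bx',\by')+\kappa$. As in Lemma~\ref{lem:lcs}, $K_L(\bx,\by)=K_{L-1}(\bx',\by')\geq\kappa$. Hence
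\begin{equation}\label{eq:strip}
W_T(P)=W_{T-1}(P')+\kappa\leq W_T(P').
\end{equation}

\emph{Suppose that there is a leading mark.} If $e_1=1$, the sequences counted by $\kappa$ survive the deletion of the first symbol of $\bx'$. Lemma~\ref{lem:lcs} then gives $\kappa\leq\binom{a+b-1}{b}=\beta+\gamma$. Likewise, $f_1=1$ gives $\kappa\leq\alpha+\gamma$. If $e_1=f_1=1$, then $\bx'$ and $\by'$ both begin with $\sigma$, so $\kappa=0$. In all three cases,
\[
\kappa\leq\binom{a+b}{a}-(\alpha+\gamma)e_1-(\beta+\gamma)f_1.
\]
The triple $P'$ has at most $S-1$ marks, so the proposition applies to it with $T-1$. Use it with $\theta=1$ if $P'$ has a leading mark, and with the given $\theta$ otherwise. The latter is allowed for $\theta=0$ because $L>2(a+b)-2$. Either way,
\[
W_{T-1}(P')\leq F_T(a,b)-\binom{a+b}{a}-\alpha(u-e_1)-\beta(v-f_1)+\gamma\theta.
\]
Adding the last two inequalities proves \eqref{eq:key}.

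\emph{Suppose that there is no leading mark.} For $\theta=1$, use $W_T(P)\leq W_T(P')$ and induction, as $P'$ inherits all the marks.

Let $\theta=0$. If $S=0$, then $2(a+b)-2\leq L\leq T=a+b$ forces $a=b=1$ and $T=L=2$, and $W_T=K_1\leq2=F_T$. So assume $S\geq1$. As long as neither sequence begins with a repeat, their second symbols also agree, and we replace $P$ by $P'$. This keeps the type and the marks, and by \eqref{eq:strip} it does not decrease $W_T$. A common first symbol forces $L\geq1$, so both lengths remain at least $2$. We therefore reach a triple in which one sequence, say $\bx$, begins with a repeat.

If this repeat is unmarked, mark it, and erase one other mark if there is any. There are still at most $S$ marks, and $\alpha u+\beta v$ has not decreased. Indeed, if the erased mark was in $\by$, then $|\by|\geq|\bx|$ because the marking was initial. In that case $b\geq a$, and so
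\[
\beta=\frac{a-1}{b}\,\gamma\leq\frac{b-1}{a}\,\gamma=\alpha.
\]
The triple now has a leading mark. The statement for $\theta=1$, already proved for all markings, bounds its weight by $F_T(a,b)-\alpha u-\beta v$, with the original $u$ and $v$. This is \eqref{eq:key} for the original triple with $\theta=0$. The proofs of Proposition~\ref{prop:key} and Theorem~\ref{thm:main} are complete.\hfill$\square$

\section{Conclusion}\label{sec:con}

For $n\geq13$, the gap of $16$ between $20n-150$ and $N(n,3,4)$ comes from four unavoidable repeats, each of cost $4$. The threshold $13$ is the case $d=3$ of $5d-2$. Theorem~\ref{thm:general} also recovers $N(n,2,3)=6n-30$ for $n\geq8$ \cite{GY}, and gives $N(n,4,5)=70n-818$ for $n\geq18$. Our upper bound concerns only $t=d+1$. It does not decide the conjecture of \cite{WFLF} that $N(n,3,t)=M(n,t)$ for $t\geq5$ and $n\geq t+8$.

\appendices
\section{Proof of Theorem~\ref{thm:general}}

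By Theorem~\ref{thm:up}, it suffices to exhibit a pair attaining $U(n,d)$. In the notation of Section~\ref{sec:low}, take $k=2d-1$ and let $\bx,\by$ be the prefixes of length $n$ of $\bX,\bY$. Their first $4d-2$ symbols form the pair used in \cite{PGK,Alon} for $t=d$. A sequence of length $n-t$ is a common subsequence exactly when $\max\{i,j\}\leq t$.

Heads have length at most $4d-3\leq n-d-1$, and a head with $\rho$ blocks $\pat{rr}$ has $i+j=2d-1+2\rho$. Thus $\max\{i,j\}\geq d$ for every head, which shows that $d_L(\bx,\by)\geq d$. For $t=d+1$, three kinds of heads contribute.
\begin{itemize}
\item There are $\binom{2d}{d}$ heads with $\rho=0$ and $\{i,j\}=\{d-1,d\}$. Exchanging the blocks $\pat c$ and $\pat{rc}$ (and $\pat c$ and $\pat r$ in the last place) permutes them, so their mean length is $3d-2$. Such a head may be followed by at most one $\pat r$, so one of length $\ell$ has $n-d-\ell$ extensions.
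\item There are $2\binom{2d-1}{d+1}$ heads with $\rho=0$ and $\{i,j\}=\{d-2,d+1\}$, each with one extension.
\item There are $(2d-2)\binom{2d-2}{d-1}$ heads with $\rho=1$ and $\{i,j\}=\{d,d+1\}$, each with one extension.
\end{itemize}
Hence
\[
|D_{d+1}(\bx)\cap D_{d+1}(\by)|=\binom{2d}{d}(n-4d+2)+2\binom{2d-1}{d+1}+(2d-2)\binom{2d-2}{d-1}.
\]
This equals $U(n,d)$, because $2\binom{2d-1}{d+1}=2\binom{2d}{d+1}-\binom{2d}{d}$ and $2\binom{2d-2}{d-1}=\binom{2d}{d}-2\binom{2d-2}{d}$.\hfill$\square$

\end{document}
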